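# Trap-Free Smooth Variable Selection With Exact Zeros Can Require Superpolynomially Many Parameters

Claude

*Autonomous unpublished manuscript*

Subtle uprooting and its successors replace best subset selection by a smooth objective whose minimizers have exact zeros. With $s$ active predictors among $p$ and unit Gaussian noise, best subset selection has prediction error $O(s\log p)$ on every design. We ask whether a smooth objective can give this guarantee at all of its second-order stationary points. The reparameterization and the penalty may be arbitrary $C^2$ functions tailored to the design. We assume only that, under pure noise and with the penalty halved, a fixed representation of the null model is locally optimal with probability at least 0.9.

We construct explicit designs with $\log p\le s^{0.01}$ on which every such objective with polynomially many parameters fails. For some $s$-sparse signal it has, with probability at least $0.9-o(1)$, a second-order stationary point whose error is at least $s^{1.44}$. On one family of designs this persists up to $p^{s^c}$ parameters, for a constant $c>0$. Conversely, $p^{O(s)}$ parameters suffice on every design. The same lower bound holds for the risk of the LASSO, group LASSO, and generalized LASSO of polynomial size on any enlarged dictionary, if one tuning must serve two noise levels differing by a factor of two. No complexity assumption is used.

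**Key Words:** Best subset selection; Inclusion–exclusion; Local minima; Overparameterization; Prediction error.

## 1. INTRODUCTION

Consider the Gaussian linear model

$$y=\mu+\varepsilon,\qquad \mu=X\beta,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$

where the $n\times p$ design $X$ is fixed and known, and $\beta$ has at most $s$ nonzero components. The error of an estimate $\hat\beta$ is $\|X\hat\beta-\mu\|^2$. Best subset selection has error $O(s\log p)$ with high probability, however collinear the predictors are (Raskutti, Wainwright, and Yu 2011). Its drawback is the combinatorial search.

Su (2015) proposed to replace the search by one smooth minimization. His method, subtle uprooting, writes $\beta_j=\gamma_j\tanh(a\gamma_j^2)$ and adds the penalty $\lambda_0\sum_j\tanh(a\gamma_j^2)$ to $n\log\|y-X\beta\|^2$. The objective is smooth in $\gamma$, so a quasi-Newton method applies, and yet its minimizers can have exact zeros. Su et al. (2016) extended the method to generalized linear models.

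This objective has a trap. Near the origin the fit is cubic in $\gamma$ while the penalty is quadratic. Hence $\gamma=0$ is a strict local minimum however strong the signal is.

Extra parameters can remove that trap. The product $\beta_j=u_jv_j$ with a ridge penalty reproduces the LASSO and creates no new local minima (Hoff 2017; Ziyin and Wang 2023). Many more constructions are given by Kolb et al. (2023), and a general theory by Levin, Kileel, and Boumal (2025). The LASSO, however, needs a condition on the design to reach the rate $s\log p$, such as that of Bickel, Ritov, and Tsybakov (2009). The question behind the whole program is whether some smooth formulation of manageable size, chosen with full knowledge of $X$, can always do the work of best subset selection.

Earlier lower bounds leave this question open. Those without complexity assumptions restrict the form of the penalty. Zhang, Wainwright, and Jordan (2017), the closest precedent, found bad local minima for all coordinate-separable penalties. Kelner et al. (2021) treated the linearly preconditioned LASSO. Such results can give larger gaps than ours, but they do not cover general nonseparable penalties or enlarged dictionaries. Kelner et al. (2023) showed that adapting the dictionary can overcome ill-conditioning, and studied how large it must be.

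Bounds for all efficient algorithms rest on complexity assumptions. They also require a sparse output (Zhang, Wainwright, and Jordan 2014; Lin, Mirrokni, and Woodruff 2026) or hide a dependency inside a random design (Buhai, Ding, and Tiegel 2024; Kelner et al. 2024).

In this article we give a negative answer without complexity assumptions. The functions in the objective may be arbitrarily hard to find or to evaluate. We restrict only their number of arguments, and require an exact zero under pure noise with a factor of two to spare in the penalty. On two explicit families of designs, polynomially many parameters then leave a second-order stationary point with error at least $s^{\kappa-\zeta}$. Here $\zeta>0$ is arbitrarily small and

$$\kappa=\log_2e=1.4426\ldots.$$

The exponent comes from a classical discrepancy. A random coloring with $j$ colors gives distinct colors to $j$ given points with probability about $e^{-j}$, as in color-coding (Alon, Yuster, and Zwick 1995). Inclusion–exclusion expresses the same event with only $2^j$ terms (Ryser 1963).

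Section 2 turns the problem into a geometric one. Section 3 constructs the designs, and Section 4 proves the lower bounds. Section 5 shows that $p^{O(s)}$ parameters suffice, and Section 6 discusses what remains open.

## 2. SMOOTH FORMULATIONS

A *smooth formulation with $m$ parameters* is an objective

$$Q_y(\gamma)=\ell\big(\|y-X\psi(\gamma)\|^2\big)+R(\gamma),\qquad\gamma\in\mathbb R^m,\tag{2}$$

where $\ell(t)=t$ or $\ell(t)=n\log t$. The maps $\psi:\mathbb R^m\to\mathbb R^p$ and $R:\mathbb R^m\to\mathbb R$ are twice continuously differentiable. They may depend on $X$ and $s$, but not on $y$. A point is *second-order stationary* if the gradient vanishes and the Hessian is positive semidefinite there. Such a point passes the usual stopping tests of a local optimizer.

The following condition says that the formulation produces exact zeros.

**Condition (S$_\delta$).** There is a fixed $\gamma_0$ with $X\psi(\gamma_0)=0$ such that, when $y=\varepsilon$, the point $\gamma_0$ is a local minimizer of (2) with $R$ replaced by $R/2$, with probability at least $1-\delta$.

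The condition holds in particular if, with that probability, the half-penalized objective has a global minimizer with zero fit. Indeed, such a minimizer also minimizes $R$ on $\{\gamma:X\psi(\gamma)=0\}$, and any one minimizer of $R$ on this set can serve as $\gamma_0$. The halving corresponds to the customary choice of a penalty twice the noise level. Subtle uprooting satisfies (S$_0$).

### 2.1 The Hessian at an Exact Zero

Write $\Psi=X\psi$ and $\tilde y=\ell'(\|y\|^2)\,y$, and put

$$H=\tfrac12\nabla^2R(\gamma_0),\qquad B(x)=2\sum_{i=1}^nx_i\nabla^2\Psi_i(\gamma_0).$$

**Proposition 1.** Suppose that (S$_\delta$) holds with $\delta<1/2$. Then $H\succeq0$, and for every $y\ne0$,

$$\nabla Q_y(\gamma_0)=0,\qquad \nabla^2Q_y(\gamma_0)=2H-B(\tilde y).$$

Moreover, $\Pr\{B(\tilde\varepsilon)\preceq H\}\ge1-\delta$.

*Proof.* Let $\mathcal D$ be the set of $y\neq 0$ for which $\gamma_0$ is second-order stationary for the half-penalized objective. On $\mathcal D$,

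$$2\,D\Psi(\gamma_0)^T\tilde y=\tfrac12\nabla R(\gamma_0).$$

The map $y\mapsto\tilde y$ is a diffeomorphism of $\mathbb R^n\setminus\{0\}$. This affine identity in $\tilde y$ therefore holds on a set of positive measure, which forces $D\Psi(\gamma_0)=0$ and $\nabla R(\gamma_0)=0$.

The two displayed formulas now follow from the chain rule. The half-penalized Hessian is $H-B(\tilde y)$, and it is positive semidefinite on $\mathcal D$. Since $\mathcal D$ has Gaussian measure above $1/2$, it contains a pair $\pm y$. Adding their Hessians gives $H\succeq0$. □

Thus the null model is stationary for all data. It can be recognized as wrong, to second order, only through an eigenvalue of an $m\times m$ matrix that is affine in $\tilde y$.

### 2.2 What an Eigenvalue Can Detect

Call $K\subseteq\mathbb R^n$ an *operator body of size $m$* if

$$K=\{x:(x,Z)\in\mathcal V\text{ for some }Z\text{ with }\|Z\|_{\rm op}\le1\},$$

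where $\mathcal V$ is a linear space of pairs $(x,Z)$ with $Z$ symmetric and $m\times m$. Such a set is convex and symmetric.

Let $q\ge2$ be even. Call a finitely supported random unit vector $\xi\in\mathbb R^n$ *$(q,\alpha)$-spread* if

$$E\langle\xi,\xi'\rangle^q\le\alpha^q$$

for an independent copy $\xi'$. The left side equals $\|E\,\xi^{\otimes q}\|^2$.

The next proof combines two known devices. One is the Gaussian linearization used in the theory of $K$-convexity (Pisier 1989). The other is the comparison of spectral tests with polynomials through traces of powers (Kunisky, Wein, and Bandeira 2019).

**Proposition 2.** Let $K$ be an operator body of size $m$ with $\Pr(\varepsilon\in K)\ge3/4$, and let $\xi$ be $(q,\alpha)$-spread. Then $r\xi_0\in K$ for some $\xi_0$ in the support of $\xi$, where

$$r^2=\frac1{64\,m^{2/q}\alpha}.$$

*Proof.* For $x\in K$, let $Z(x)$ be the admissible matrix of least Frobenius norm, and put $Z(x)=0$ elsewhere. This map is semialgebraic, hence measurable.

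Let $G=E[\varepsilon\varepsilon^T1_K(\varepsilon)]$. For a unit vector $x$, the Cauchy–Schwarz inequality gives

$$x^TGx\ge1-\sqrt{3\Pr(\varepsilon\notin K)}>1/8.$$

Define the linear map

$$A(x)=E\big[\langle G^{-1}x,\varepsilon\rangle Z(\varepsilon)\big]=\sum_{i=1}^nx_iA_i.$$

The pair $(x,A(x))$ is the expectation of $\langle G^{-1}x,\varepsilon\rangle1_K(\varepsilon)\,(\varepsilon,Z(\varepsilon))$, so it lies in $\mathcal V$. Therefore $\|A(x)\|_{\rm op}\le1$ implies $x\in K$.

For a unit vector $v\in\mathbb R^m$, the matrix with columns $A_iv$ is $E[Z(\varepsilon)v\,\varepsilon^T]G^{-1}$. By Bessel's inequality, its squared Frobenius norm is at most $64E\|Z(\varepsilon)v\|^2\le64$. Hence $\sum_iA_i^2\preceq64I$. Summing over one index at a time, we obtain

$$\sum_{i_1,\dots,i_q}\{\operatorname{tr}(A_{i_1}\cdots A_{i_q})\}^2\le m\sum_{i_1,\dots,i_q}\|A_{i_1}\cdots A_{i_q}\|_F^2\le m^2\,64^q.$$

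Since $q$ is even, another application of Cauchy–Schwarz yields

$$E\|A(\xi)\|_{\rm op}^q\le\sum_{i_1,\dots,i_q}\operatorname{tr}(A_{i_1}\cdots A_{i_q})\,E(\xi_{i_1}\cdots\xi_{i_q})\le m\,8^q\alpha^{q/2}=r^{-q}.$$

Some support point therefore satisfies $\|A(r\xi_0)\|_{\rm op}\le1$. □

## 3. TWO FAMILIES OF DESIGNS

Call a vector an *$s$-sparse fit* if it is a linear combination of at most $s$ columns of $X$. We need a spread distribution on $s$-sparse fits with $\alpha$ far below $1/s$, and with $q$ so large that $m^{2/q}$ is negligible.

This is impossible for an orthonormal design, where every unit $s$-sparse fit has squared correlation at least $1/s$ with some column. Our designs escape that obstruction through cancellation.

### 3.1 Interactions of Binary Covariates

Fix an integer $b\ge3$. Index the rows by the $j$-element subsets $F$ of $\{1,\dots,bj\}$ and the columns by all subsets $U$, and set

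$$X_{F,U}=1\{F\subseteq U\},\qquad s=2^j,\qquad p=s^b,\qquad n=\binom{bj}{j}.\tag{3}$$

If row $F$ is coded by the binary covariates $z_a=1\{a\notin F\}$, then column $U$ is $\prod_{a\notin U}z_a$. The design thus consists of all interactions of $bj$ binary covariates.

Let $c_b=(b!)^{1/b}/b$. Then $1/e\le c_b<1$, and $c_b\to1/e$ as $b\to\infty$.

**Proposition 3.** Fix $\eta\in(0,1)$, and let $q$ be the largest even integer not exceeding $(\eta/2)\log j$. For all large $j$, design (3) has a $(q,\alpha)$-spread distribution on $s$-sparse fits with $\alpha=2c_b^{(1-\eta)j}$.

*Proof.* Partition $\{1,\dots,bj\}$ uniformly at random into classes $C_1,\dots,C_j$ of size $b$. Let $f(F)=1$ if $F$ meets every class, and $f(F)=0$ otherwise. By inclusion–exclusion,

$$f(F)=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\,1\Big\{F\subseteq\bigcup_{i\in I}C_i\Big\}.$$

So $f$ is an $s$-sparse fit. Also $\|f\|^2=b^j$, and we put $\xi=f/\|f\|$.

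For an independent partition $C'$, the inner product $\langle f,f'\rangle$ counts the common transversals of the two partitions. It equals the permanent of the matrix $(|C_i\cap C'_{i'}|)$, whose row sums are $b$. Let $h$ be the number of rows that contain an entry larger than one.

Brègman's (1973) theorem bounds the permanent of a 0–1 matrix with positive row sums $r_i$ by $\prod_i(r_i!)^{1/r_i}$. Expanding along the $h$ exceptional rows and applying this theorem to the minors gives

$$0\le\langle\xi,\xi'\rangle\le b^{-j}\,b^h(b!)^{(j-h)/b}=c_b^{\,j-h}.$$

If $h\ge x$, then each of some $x$ classes of $C$ contains a pair lying in one class of $C'$. There are at most $2^j(b^2/2)^x$ choices of these disjoint pairs. Reveal the positions of their elements in $C'$ one at a time. Each second element joins its partner with conditional probability at most $(b-1)/(bj-2j)\le2/j$. Hence $\Pr(h\ge x)\le2^j(b^2/j)^x$.

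Taking $x=\lceil\eta j\rceil$ and $j\ge b^2$, we get

$$E\langle\xi,\xi'\rangle^q\le c_b^{(1-\eta)jq}+2^j(b^2/j)^{\eta j}.$$

For large $j$, the second term is at most $j^{-\eta j/2}\le e^{-jq}$, which does not exceed the first. □

### 3.2 A Tensor Design

The second design allows a much larger $q$. It uses the inclusion–exclusion formula for set partitions of Björklund, Husfeldt, and Koivisto (2009).

Fix integers $k\ge2$ and $J\ge1$. Let $N$ be a multiple of $k$, and put $D=4^N$. The columns of the design are all the tensor products

$$z_1\otimes\cdots\otimes z_{kJ},\qquad z_i\in\{-2^N,\dots,2^N\}^D.\tag{4}$$

We take $s=2^{NJ}$. Then $n=D^{kJ}=s^{2k}$, and $\log p$ is of order $N4^N$.

We first need an inequality. It is an instance of the multiplicativity of injective norms for nonnegative tensors (Zhu, Chen, and Hayashi 2010), and we include the short proof.

**Proposition 4.** Let $w^2=k(1-1/k)^{k-1}$. For real functions $\phi_1,\dots,\phi_k$ on the subsets of an $h$-element set,

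$$\sum_{(T_1,\dots,T_k)}\ \prod_{l=1}^k|\phi_l(T_l)|\le w^h\prod_{l=1}^k\|\phi_l\|_2,$$

where the sum is over ordered partitions of the set, with empty parts allowed.

*Proof.* Consider the symmetric $k$-linear form $\sum_lv_l\prod_{l'\ne l}u_{l'}$ in the vectors $(u_l,v_l)\in\mathbb R^2$. By Banach's (1938) theorem, a symmetric multilinear form on a Euclidean space attains its norm with all arguments equal. The norm of this form is therefore the maximum of $k|u^{k-1}v|$ on the unit circle, which is $w$.

Now use induction on $h$, the case $h=0$ being trivial. Single out one element. Let $u_l$ and $v_l$ be the norms of $\phi_l$ on the sets that omit it and contain it, respectively. Splitting the sum according to the part that contains this element bounds it by

$$w^{h-1}\sum_lv_l\prod_{l'\ne l}u_{l'}\le w^h\prod_l\|\phi_l\|_2.\qquad\square$$

**Proposition 5.** Let $t$ be a positive integer and $q=tD$. Design (4) has a $(q,\alpha_0^J)$-spread distribution on $s$-sparse fits, where

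$$\alpha_0=8\{135\,t(N+1)\}^k(1-1/k)^{(k-1)N}.$$

*Proof.* Let $\mathcal T$ consist of the subsets of $\{1,\dots,N\}$ of size $N/k$. Let $\mathcal P$ consist of the ordered partitions of $\{1,\dots,N\}$ into $k$ such sets. The central multinomial coefficient is the largest one, so $|\mathcal P|\ge k^N/(N+1)^k$.

Draw independent uniform vectors $x^l_T\in\{\pm1\}^D$ for $l\le k$ and $T\in\mathcal T$, and set

$$f=\sum_{(T_1,\dots,T_k)\in\mathcal P}x^1_{T_1}\otimes\cdots\otimes x^k_{T_k}
=\sum_{I\subseteq\{1,\dots,N\}}(-1)^{N-|I|}\bigotimes_{l=1}^k\ \sum_{T\in\mathcal T,\,T\subseteq I}x^l_T.\tag{5}$$

The second equality holds because $k$ members of $\mathcal T$ cover $\{1,\dots,N\}$ exactly when they partition it. Each innermost sum is an integer vector with entries bounded by $2^N$.

*The norm of $f$.* We have $E\|f\|^2=|\mathcal P|D^k$. Each coordinate of $f$ is a polynomial of degree $k$ in independent signs. Its $L^4$ norm is therefore at most $3^{k/2}$ times its $L^2$ norm (Bonami's lemma; O'Donnell 2014, chap. 9). Minkowski's inequality gives $E\|f\|^4\le9^k(E\|f\|^2)^2$. By the Paley–Zygmund inequality,

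$$\Pr\{\|f\|^2\ge|\mathcal P|D^k/2\}\ge(4\cdot9^k)^{-1}.\tag{6}$$

*Inner products.* For an independent copy $f'$, let $\Gamma_l$ be the $\mathcal T\times\mathcal T$ matrix with entries $\langle x^l_T,x'^{\,l}_{T'}\rangle$. A pair of ordered partitions of an $N$-set is an ordered partition of a $2N$-set. Proposition 4 thus gives

$$|\langle f,f'\rangle|\le w^{2N}\prod_{l=1}^k\|\Gamma_l\|_F.\tag{7}$$

The $\Gamma_l$ are independent. Each is a sum of $D$ independent matrices $uv^T$, where $u$ and $v$ are independent sign vectors. If $\|\Theta\|_F=1$, comparison with Gaussian vectors, first in $u$ and then in $v$, yields

$$E\exp(u^T\Theta v/2)\le\det(I-\Theta^T\Theta/4)^{-1/2}\le2.$$

Since $|\mathcal T|^2\le D$, the unit sphere of such matrices has a $\tfrac12$-net with at most $5^D$ points. The norm $\|\Gamma_l\|_F$ is at most twice the maximum of $\langle\Theta,\Gamma_l\rangle$ over the net. Hence

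$$E\exp(\|\Gamma_l\|_F/4)\le10^D\le10^q.$$

Because $x^q\le(4q/e)^qe^{x/4}$ for $x\ge0$, it follows that

$$(E\|\Gamma_l\|_F^q)^{1/q}\le15q.\tag{8}$$

*Conclusion.* Condition $f$ on the event in (6) and normalize it. By (6)–(8), the inner product of two independent copies has $L^q$ norm at most

$$(4\cdot9^k)^{2/q}\,\frac{2w^{2N}(15q)^k}{|\mathcal P|D^k}\le\alpha_0.$$

Let $\xi$ be the tensor product of $J$ independent copies of this unit vector. Inner products multiply, so $\xi$ is $(q,\alpha_0^J)$-spread. By (5), it is a combination of at most $2^{NJ}$ columns of (4). □

### 3.3 Choice of Constants

**Proposition 6.** For every $\zeta>0$ there are a constant $c>0$ and two infinite families of designs with $s\to\infty$. Each design comes with a number $M$ such that:

- in **Family A**, $p$ is a fixed power of $s$, and $M\ge p^{c\log\log p}$;
- in **Family B**, $M\ge p^{s^c}$.

In both families $s\le n\le p\le M$ and $\log p\le s^\zeta$. Each design has a $(q,\alpha)$-spread distribution on $s$-sparse fits with

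$$M^{2/q}\alpha\le s^{-\kappa+\zeta/2}.\tag{9}$$

In Family B, $q\ge s^c\log p$.

*Proof.* For Family A, use Proposition 3 with $M=s^{\eta q/2}$. Then

$$M^{2/q}\alpha=2s^{\eta-(1-\eta)\log_2(1/c_b)}.$$

This gives (9) when $b$ is large, $\eta$ is small, and $j$ is large. The bound on $M$ holds because $q$ is of order $\log j$, and hence of order $\log\log p$.

For Family B, use Proposition 5 with $t=\lceil2^{\eta N}\rceil$ and $M=e^q$. As $N\to\infty$,

$$M^{2/q}\alpha=s^{-(k-1)\log_2\{k/(k-1)\}+k\eta+o(1)},\qquad\log p=s^{2/J+o(1)}.$$

The quantity $(k-1)\log_2\{k/(k-1)\}$ tends to $\kappa$. Choose $k$ large, then $\eta$ small, and take $J>2/\zeta$. Finally, $q/\log p$ is of order $t/N$, which exceeds $s^{\eta/(2J)}$ for large $N$.

The remaining inequalities hold after finitely many designs are discarded. □

## 4. LOWER BOUNDS

Throughout this section, fix $\zeta\in(0,0.2)$. Let $X$ belong to either family of Proposition 6, with $s$ sufficiently large in terms of $\zeta$ alone. The error $s^{\kappa-\zeta}$ below exceeds $s\log p$ by a factor of at least $s^{\kappa-1-2\zeta}$. The choice $\zeta=0.002$ gives the figures in the abstract.

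### 4.1 Smooth Formulations

**Theorem 1.** Consider any smooth formulation with $m\le M$ parameters that satisfies (S$_\delta$) with $\delta\le0.1$. There is an $s$-sparse $\beta$ with

$$\|X\beta\|^2\ge s^{\kappa-\zeta}$$

such that, under (1), with probability at least $1-\delta-400/n$,

$$\nabla Q_y(\gamma_0)=0\qquad\text{and}\qquad\nabla^2Q_y(\gamma_0)\succeq\tfrac15\nabla^2R(\gamma_0)\succeq0.$$

On this event, $\gamma_0$ is a second-order stationary point with error at least $s^{\kappa-\zeta}$. It is a strict local minimum if $\nabla^2R(\gamma_0)\succ0$.

*Proof.* Let

$$K=\{x:-1.1H\preceq B(x)\preceq1.1H\}.$$

These two inequalities hold exactly when $B(x)=1.1H^{1/2}ZH^{1/2}$ for some symmetric $Z$ with $\|Z\|_{\rm op}\le1$. So $K$ is an operator body of size $m$.

Chebyshev's inequality gives $\Pr(|\|\varepsilon\|^2-n|>0.1n)\le200/n$. For either loss, Proposition 1 then implies

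$$\Pr\{B(\varepsilon)\preceq1.1H\}\ge1-\delta-200/n\ge7/8.\tag{10}$$

By symmetry, $\Pr(\varepsilon\in K)\ge3/4$. Proposition 2 supplies an $s$-sparse fit $r\xi_0\in K$. Put $\mu=r\xi_0/4$. Then $B(\mu)\preceq0.275H$, and by (9),

$$\|\mu\|^2\ge s^{\kappa-\zeta/2}/1024\ge s^{\kappa-\zeta}.$$

On the event in (10), the response $y=\mu+\varepsilon$ satisfies $B(y)\preceq1.375H$. Also $\|y\|^2$ is stochastically larger than $\|\varepsilon\|^2$, so $\|y\|^2\ge0.9n$ except with probability at most $200/n$. On both events, $B(\tilde y)\preceq1.6H$ for either loss. Proposition 1 now gives a zero gradient and

$$\nabla^2Q_y(\gamma_0)\succeq0.4H=\tfrac15\nabla^2R(\gamma_0).\qquad\square$$

The condition $\nabla^2R(\gamma_0)\succ0$ holds for subtle uprooting and for every ridge penalty on $\gamma$. The trap then has a positive definite Hessian, which is the setting of the superlinear convergence result in Su (2015, Proposition 3).

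### 4.2 Convex Penalties on Enlarged Dictionaries

For convex methods, the same geometry affects the global minimizer. Let $\Phi$ be any matrix with $n$ rows, and let $\mathcal L$ be any linear map into the $m\times m$ matrices. With $\|\cdot\|_*$ the nuclear norm, define

$$\hat\mu(y)=\Phi\hat\theta,\qquad\hat\theta\in\arg\min_\theta\ \tfrac12\|y-\Phi\theta\|^2+\|\mathcal L(\theta)\|_*.\tag{11}$$

Diagonal $\mathcal L$ gives the weighted and generalized LASSO on the dictionary $\Phi$. Block-diagonal $\mathcal L$ gives the group LASSO, with or without overlaps, and sums of these penalties. Tuning constants are absorbed in $\mathcal L$. Both $\Phi$ and $\mathcal L$ may depend on $X$ and $s$, and no exact zeros are required.

**Theorem 2.** Every fixed estimator of the form (11) with $m\le M$ satisfies

$$\max_{\sigma\in\{1,2\}}\ \sup_{\|\beta\|_0\le s}E\|\hat\mu(X\beta+\sigma\varepsilon)-X\beta\|^2\ge s^{\kappa-\zeta}.$$

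*Proof.* Let

$$C=\{x:\Phi^Tx=\mathcal L^*(Z)\text{ for some }Z\text{ with }\|Z\|_{\rm op}\le1\}.$$

The optimality conditions for (11) show that $y-\hat\mu\in C$ and that

$$\langle y-\hat\mu,\hat\mu\rangle=\|\mathcal L(\hat\theta)\|_*\ge\langle x,\hat\mu\rangle\qquad\text{for all }x\in C.$$

Hence $y-\hat\mu$ is the projection of $y$ on $C$, and $\|\hat\mu(y)\|=\operatorname{dist}(y,C)$.

Put $r^2=s^{\kappa-\zeta/2}/256$ and $K=\{x:\|\hat\mu(2x)\|\le r/2\}$. A vector $x$ belongs to $K$ exactly when

$$\Phi^T(2x-rv/2)=\mathcal L^*(Z)\qquad\text{for some }\|v\|\le1\text{ and }\|Z\|_{\rm op}\le1.$$

Place the symmetric dilations of $Z$ and $v$ in a block-diagonal matrix. This shows that $K$ is an operator body of size $2m+n+1\le4M$.

Suppose that the risk at $\beta=0$ and $\sigma=2$ is at most $r^2/16$. Markov's inequality gives $\Pr(\varepsilon\in K)\ge3/4$. By Proposition 2 and (9), $K$ contains an $s$-sparse fit $\mu$ of norm $r$.

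Whenever $\varepsilon\in K$, convexity gives $(\mu+\varepsilon)/2\in K$, that is, $\|\hat\mu(\mu+\varepsilon)\|\le r/2$. The risk at this $\mu$ and $\sigma=1$ is then at least $3r^2/16$.

In either case, one of the two risks is at least $r^2/16\ge s^{\kappa-\zeta}$. □

### 4.3 Dictionaries and Polynomial Statistics

Part (i) of the next corollary gives a superpolynomial lower bound on the size of the correlating dictionaries studied by Kelner et al. (2023), at correlation level $s^{-0.72}$.

**Corollary 1.**

(i) For any $m\le M$ unit vectors in $\mathbb R^n$, some unit $s$-sparse fit has squared inner product at most $s^{-\kappa+\zeta}$ with each of them.

(ii) In Family B, let $\mu=s^{(\kappa-\zeta)/2}\xi$, with $\xi$ as in Proposition 6 and independent of $\varepsilon$. Uniformly over polynomials $P$ of degree at most $s^c\log p$,

$$\{EP(\mu+\varepsilon)-EP(\varepsilon)\}^2\le o(1)\operatorname{var}P(\varepsilon).$$

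*Proof.* For (i), each unit vector $u$ satisfies $E\langle u,\xi\rangle^q=\langle u^{\otimes q},E\xi^{\otimes q}\rangle\le\alpha^{q/2}$. Sum over the $m$ vectors and apply (9).

For (ii), project the likelihood ratio of $\mu+\varepsilon$ to $\varepsilon$ on the polynomials of degree at most $q$. The squared norm of the projection is $\sum_{i=0}^qE\langle\mu,\mu'\rangle^i/i!$ (Kunisky, Wein, and Bandeira 2019). By Jensen's inequality and (9), this is at most $\exp(s^{-\zeta/2})=1+o(1)$. Subtract the constant term and apply Cauchy–Schwarz. □

## 5. A FORMULATION WITHOUT TRAPS

The obstruction in Theorem 1 is one of size. With a block of parameters for each candidate model, smoothness, exact zeros, and the best subset rate are compatible. The construction applies a product parameterization to a criterion of the $Q$-aggregation type (Dai, Rigollet, and Zhang 2012).

**Theorem 3.** Let $p\ge3$ and $1\le s\le p$. Every design has a smooth formulation with $\ell(t)=t$ and $m\le(s+1)\binom ps$ such that:

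(i) Condition (S$_\delta$) holds with $\delta=p^{-s}$.

(ii) For every $y$, a global minimizer exists, and every second-order stationary point is a global minimizer.

(iii) For every $s$-sparse $\beta$, with probability at least $1-p^{-s}$, all these points have error at most $130\,s\log p$.

*Proof.* Let $S$ range over the empty set and the $s$-element subsets of the predictors. Write $V_S$ for the span of the corresponding columns and $P_S$ for the projection on it. Put $\tau=208\,s\log p$, $\tau_\emptyset=0$, and $\tau_S=\tau$ otherwise.

The parameters are vectors $b_S\in V_S$ and scalars $a_S$ with $\sum_Sa_S^2=1$. We identify the sphere, less the pole $a_\emptyset=-1$, with a Euclidean space by stereographic projection. Define the fit and the penalty by

$$z=\sum_Sa_Sb_S,\qquad R=\tfrac12\Big\{\sum_S(\|b_S\|^2+\tau_Sa_S^2)-\|z\|^2\Big\}.$$

The fit equals $X\psi$ for a smooth $\psi$. The objective is

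$$Q_y=\|y\|^2-2\langle y,z\rangle+\tfrac12\|z\|^2+\tfrac12\sum_S(\|b_S\|^2+\tau_Sa_S^2).$$

Let $\mathcal G$ be the event that the projection of $\varepsilon$ on every span of at most $2s$ columns has squared norm at most $\tau/16$. We use the bound $\Pr(\chi^2_d>2d+3x)\le e^{-x}$ (Laurent and Massart 2000) with $x=3s\log p$. A union bound over at most $p^{2s}$ spans gives $\Pr(\mathcal G)\ge1-p^{-s}$.

(i) Let $\gamma_0$ be the point with $a_\emptyset=1$ and $b=0$. On $\mathcal G$, with $y=\varepsilon$, the half-penalized objective exceeds its value at $\gamma_0$ by at least

$$\sum_{S\ne\emptyset}\Big\{-\tfrac12\sqrt\tau\,|a_S|\,\|b_S\|+\tfrac14\|b_S\|^2+\tfrac14\tau a_S^2\Big\}\ge0.$$

(ii) The objective is coercive in $b$, and the sphere is compact. So a minimizer exists. Changing the sign of $a_\emptyset$ moves it off the omitted pole if necessary.

Consider any second-order stationary point, and put $u=2y-z$. Use the Lagrangian $Q_y+\tfrac\nu2(\sum_Sa_S^2-1)$. The first-order conditions are

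$$b_S=a_SP_Su,\qquad a_S\big(\tau_S+\nu-\|P_Su\|^2\big)=0.$$

If $a_S=0$, the direction $(1,P_Su)$ in the coordinates $(a_S,b_S)$ is tangent to the constraint. The second derivative of the Lagrangian along it is $\tau_S+\nu-\|P_Su\|^2$. Consequently,

$$\|P_Su\|^2-\tau_S\le\nu\quad\text{for all }S,\text{ with equality if }a_S\ne0.\tag{12}$$

For any other parameters $(a',b')$ with fit $z'$, use $\tfrac12\|z'\|^2\ge\langle z,z'\rangle-\tfrac12\|z\|^2$. Then minimize over each $b'_S$ and apply (12). This gives

$$Q_y(a',b')\ge\|y\|^2-\tfrac12\|z\|^2-\tfrac12\nu,$$

with equality at the stationary point.

(iii) Put $v_S=P_Su$, so that $z=\sum_Sa_S^2v_S$. If $a_S\ne0$, comparison in (12) with a model containing the true support gives

$$\|u-v_S\|^2\le\|u-\mu\|^2+\tau.$$

Expand this around $\mu$, average with weights $a_S^2$, and use $u-\mu=2\varepsilon-(z-\mu)$. The result is

$$2\|z-\mu\|^2\le\tau+\sum_Sa_S^2\big\{4\langle\varepsilon,v_S-\mu\rangle-\|v_S-\mu\|^2\big\}.$$

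On $\mathcal G$, each expression in braces is at most $\tau/4$. Hence $\|z-\mu\|^2\le5\tau/8=130\,s\log p$. □

## 6. DISCUSSION

Smoothing with exact zeros cannot always make best subset selection a small problem. Suppose that a formulation satisfies (S$_{0.1}$) and, with high probability, has error $O(s\log p)$ at all second-order stationary points. Then $p^{O(s)}$ parameters always suffice, and on Family B more than $p^{s^c}$ are necessary. Superpolynomially many are already necessary for interactions of binary covariates.

The results have limits. Theorem 1 exhibits a trap, but does not say that every starting value leads to it. If $\nabla^2R(\gamma_0)$ is singular, higher derivatives may reveal a way out. Smooth criteria that produce only approximate zeros, such as that of McInerney (2026), are outside its scope. Both Theorems 1 and 2 use slack in the tuning, and neither covers exactly critical or data-driven tuning. The designs are highly collinear, as they must be in view of the guarantees for the LASSO.

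Three questions remain. First, we do not know whether the exponent $\log_2e$ can be raised, or whether polynomial size always permits an error polynomial in $s\log p$. Second, the number of parameters needed on Family B is located only between $p^{s^c}$ and $p^{O(s)}$. Third, Corollary 1(ii) suggests that these fixed, known designs may defeat all efficient estimators. We have not proved this, and a natural next step is to extend Theorem 2 to every penalty representable by a small semidefinite program.
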